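# Neighborhood Gradient Clustering: A Short Convergence Proof with a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood Gradient Clustering (NGC) is a decentralized momentum method for non-IID data, introduced by Aketi, Kodge and Roy. We give a short, self-contained proof of its convergence for smooth nonconvex objectives. The proof applies the descent inequality once forward and once backward in time, and controls consensus by the triangle inequality for sequences. It uses no auxiliary iterates, no unrolled products of mixing matrices, and no comparison with self-gradients.

The original theorem is false as printed: its right-hand side is negative, and its step-size condition is too weak. We prove the corrected statement with smaller constants, for every mixing weight and averaging rate. A counterexample shows that the additional step-size condition in our theorem is necessary for any bound of this form. The $\mathcal O(1/\sqrt{NK})$ rate follows without assuming that data heterogeneity vanishes.

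## 1. Introduction

In decentralized learning, agents fit a common model by combining local stochastic gradient steps with averaging over a communication graph. Lian et al. (2017) showed that this attains the rate $\mathcal O(1/\sqrt{NK})$ with $N$ agents and $K$ iterations. Yu et al. (2019) obtained the same rate for a momentum method in which the momentum buffers are averaged too. To cope with non-IID data, Esfandiari et al. (2021) introduced cross-gradients, which evaluate one agent's model on another agent's data, and combined them by quadratic programming. Aketi, Kodge and Roy (2022), henceforth AKR, replaced the quadratic program by a weighted mean. The resulting method is NGC.

The AKR analysis follows Esfandiari et al. and Yu et al., and has three parts:

1. It compares the NGC direction with the ordinary local gradient.
2. It removes momentum through an auxiliary sequence, a device found in Ghadimi et al. (2015) and Yan et al. (2018).
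3. It unrolls the consensus recursion and estimates the resulting double sums.

Auxiliary iterates remain standard in recent work on decentralized momentum, such as Ghaderyan and Werner (2026). In the centralized setting, Défossez et al. (2022) unroll the momentum instead, but assume bounded gradients. We ask: *can the convergence of NGC be read directly from its update equations?*

It can. The network average of the NGC directions is an ordinary weighted average of stochastic gradients, whatever the mixing weight. Adding the forward descent inequality to $\beta$ times the backward one produces exactly the combination $v_k-\beta v_{k-1}$ that the algorithm prescribes. Finally, in a mean-square norm over the whole run, a time shift is an isometry, so each linear recursion costs one triangle inequality.

The last step is a small-gain argument. Such arguments were used in distributed optimization by Nedić et al. (2017), and Xu et al. (2015) work with square sums of sequences. Keeping the negative term in the polarization identity is standard (Lian et al., 2017), and our first step-size condition is that of Yu et al. (2019, Theorem 1). We have not seen the forward–backward step elsewhere, although it is elementary enough that it may be known. Choi (2023) studies sharp step sizes for a different question, the boundedness of decentralized gradient descent with a strongly convex total cost.

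Our comments on AKR refer to the arXiv text. We have not been able to consult the analysis in the later journal version (Aketi et al., 2023).

**Contributions:**

- We prove convergence of NGC from one elementary lemma and two short steps (Theorem 4.2). All mixing weights $\alpha$ and averaging rates $\gamma$ are covered, whereas the AKR proof treats $\alpha=\gamma=1$.
- We show that the printed theorem needs two corrections, and we deduce the corrected statement with its original numerical constants (Corollary 4.4).
- We show that, within the AKR step-size range, our theorem covers every step size at which a bound of the claimed form can hold (Proposition 4.3).
- We obtain linear speedup without the AKR hypothesis $\zeta^2=\mathcal O(1/\sqrt K)$ (Corollary 4.5).

## 2. Background

The $N$ agents minimize
$$
\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D^i}F_i(x;\xi),\qquad x\in\mathbb R^d .
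$$
They communicate through a symmetric, doubly stochastic matrix $W=[w_{ij}]$. We use the conventions of the AKR analysis:

- Stochastic gradients are unbiased.
- Samples are independent across agents and iterations.
- All agents start at the same point $x_0$ with zero momentum.
- $\mathcal F$ is bounded below by $\mathcal F^*$. We write $\Delta=\mathcal F(x_0)-\mathcal F^*$.

The Euclidean norm is $|\cdot|$. For a matrix $Y$ with rows $y^1,\dots,y^N$, put
$$
\bar y=\frac1N\sum_i y^i,\qquad |Y|^2=\frac1N\sum_i|y^i|^2 .
$$
The orthogonal projection $P=I-\frac1N\mathbf 1\mathbf 1^\top$ subtracts the mean row, so $|PY|^2\le\frac1N\sum_i|y^i-y|^2$ for every vector $y$. Finally, let $W_t=(1-t)I+tW$.

## 3. Neighborhood Gradient Clustering

Fix a step size $\eta>0$, a momentum coefficient $\beta\in[0,1)$, a mixing weight $\alpha\in[0,1]$ and an averaging rate $\gamma\in(0,1]$. At iteration $k$, agent $j$ draws a sample $\xi^j_k$. The cross-gradients and the NGC direction are
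$$
g^{ij}_k=\nabla F_j(x^i_k;\xi^j_k),\qquad 
\tilde g^i_k=\sum_j w_{ij}\big[(1-\alpha)g^{ji}_k+\alpha g^{ij}_k\big].
$$
Let $X_k,V_k,G_k$ have rows $x^i_k,v^i_k,\tilde g^i_k$, and let $\bar x_k,\bar v_k,\bar g_k$ be their mean rows. Algorithm 1 of AKR reads
$$
V_k=\beta V_{k-1}-\eta G_k,\qquad X_{k+1}=W_\gamma X_k+V_k, \tag{1}
$$
with $V_{-1}=0$ and $PX_0=0$. Taking means gives
$$
\bar v_k=\beta\bar v_{k-1}-\eta\bar g_k,\qquad \bar x_{k+1}=\bar x_k+\bar v_k. \tag{2}
$$

## 4. Convergence Analysis of NGC

We work under the assumptions of AKR.

**Assumption 1 (Lipschitz gradients).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $i$ and $x$,
$$
\mathbb E_{\xi\sim D^i}|\nabla F_i(x;\xi)-\nabla f_i(x)|^2\le\sigma^2,\qquad |\nabla f_i(x)-\nabla\mathcal F(x)|^2\le\zeta^2 .
$$

**Assumption 3 (Mixing matrix).** $\max\{|\lambda_2(W)|,|\lambda_N(W)|\}\le\sqrt\rho<1$.

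Set
$$
p=\gamma(1-\sqrt\rho),\qquad c=\alpha+(1-\alpha)\sqrt\rho\le1 .
$$
Each $W_t$ commutes with $P$, and Assumption 3 gives
$$
|W_\gamma PY|\le(1-p)|PY|,\qquad |W_{1-\alpha}PY|\le c\,|PY|. \tag{3}
$$
Write $\mathbb E_k$ for expectation conditional on the samples drawn before iteration $k$, and put $u_k=\mathbb E_k\bar g_k$.

**Lemma 4.1.** *Under Assumptions 1–3:*

*(a)* $|u_k-\nabla\mathcal F(\bar x_k)|\le L|PX_k|$;

*(b)* $\mathbb E_k|\bar g_k|^2\le|u_k|^2+\sigma^2/N$;

*(c)* $(\mathbb E_k|PG_k|^2)^{1/2}\le cL|PX_k|+\sqrt{\sigma^2+\zeta^2}$.

The proof is in Appendix A.1. By (a) and (b), heterogeneity affects the average direction only through the disagreement $PX_k$. Part (c) bounds the force that creates this disagreement.

The quantity to be estimated is
$$
A_K=\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla\mathcal F(\bar x_k)|^2 .
$$

**Theorem 4.2 (Convergence of NGC).** *Let Assumptions 1–3 hold, and suppose that*
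$$
(1+\beta)\eta L\le(1-\beta)^2\qquad\text{and}\qquad c\,\eta L<(1-\beta)p. \tag{4}
$$
*Then, for every $K\ge1$,*
$$
A_K\le\frac{2(1-\beta)\Delta}{\eta K}+\frac{(1+\beta)\eta L}{(1-\beta)^2}\,\frac{\sigma^2}{N}+\frac{\eta^2L^2(\sigma^2+\zeta^2)}{\big((1-\beta)p-c\eta L\big)^2}. \tag{5}
$$

The proof is in Appendices A.2.1 and A.2.2.

**Relation to the printed theorem.** Theorem 4.2 of AKR assumes
$$
1-\frac{6\eta^2L^2}{(1-\beta)^2(1-\sqrt\rho)}-\frac{4L\eta}{(1-\beta)^2}\ge0 . \tag{6}
$$
After their constants $C_2,\dots,C_5$ are substituted, its conclusion is
$$
A_K\le\frac1{C_1}\left[\frac\Delta K+\frac{(10+2\beta)\eta^2L}{(1-\beta)^3}\Big(\frac{\sigma^2}N+\zeta^2\Big)+\frac{7\eta^3L^2(\sigma^2+\zeta^2)}{(1-\beta)^3(1-\sqrt\rho)^2}\right], \tag{7}
$$
where $C_1=\frac{\eta}{2(1-\beta)}-\frac{1-\beta}{2\beta L}$.

This statement cannot be proved. Condition (6) gives $\eta L\le(1-\beta)^2/4<(1-\beta)^2/\beta$, so $C_1<0$, and (7) fails whenever $\Delta>0$. The AKR appendix also requires $C_1>0$, but then no step size is admissible. The first correction is therefore to drop the negative term in $C_1$.

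The step-size condition needs a correction as well.

**Proposition 4.3 (Sharpness).** *Fix $N\ge2$, $\rho\in(0,1)$, $L>0$ and any $\alpha,\beta,\gamma$, and put $\eta_*=(1-\beta)p/(cL)$. Let $0<\varepsilon\le\frac12$ and $\eta\ge(1-\varepsilon^2/2)\eta_*$. There is a problem on $\mathbb R^2$ satisfying Assumptions 1–3, with $\sigma=0$, $\zeta>0$ and $\Delta<\infty$, for which*
$$
\lim_{k\to\infty}|\nabla\mathcal F(\bar x_k)|\ge\frac{b_0\sqrt\rho}{4N}\,\frac{\zeta}{\varepsilon}.
$$
*Here $b_0>0$ is an absolute constant.*

The proof is in Appendix A.2.3. Consider any bound
$$
A_K\le B_1\Delta/K+B_2(\sigma^2+\zeta^2)
$$
whose coefficients depend only on $N,L,\rho,\alpha,\beta,\gamma,\eta$. Letting $K\to\infty$ and then $\varepsilon\to0$ shows that no such bound holds when $\eta\ge\eta_*$. The proposition also shows that $B_2$ must blow up as $\eta\uparrow\eta_*$.

Condition (6) permits $\eta\ge\eta_*$. For example, take $\alpha=\gamma=1$, $\beta=\frac12$, $\sqrt\rho=0.99$ and $\eta L=0.01$. The left side of (6) is $0.6$, while $\eta=2\eta_*$. Hence no choice of $C_1>0$ depending only on these parameters rescues the printed theorem.

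On the other hand, (6) implies the first condition in (4). Within the range (6), Theorem 4.2 therefore applies exactly when a bound of the claimed form exists.

The second correction is to square the factor $1-\sqrt\rho$ in (6). This restores a factor lost in the last summation of the AKR consensus lemma (their Appendix A.2.1).

**Corollary 4.4 (The corrected AKR theorem).** *Let Assumptions 1–3 hold, with $\gamma=1$ and any $\alpha$. Suppose that (6) holds and that*
$$
\eta L\le0.73\,(1-\beta)(1-\sqrt\rho).
$$
*Both conditions are met if (6) holds with $(1-\sqrt\rho)^2$ in place of $1-\sqrt\rho$. Then (7) holds for every $K\ge1$ and every $C_1$ with $0<C_1\le\frac{\eta}{2(1-\beta)}$.*

**Corollary 4.5 (Linear speedup).** *Let Assumptions 1–3 hold, let $\eta=\sqrt{N/K}$, and suppose that*
$$
K\ge NL^2\max\Big\{\frac{(1+\beta)^2}{(1-\beta)^4},\ \frac{4c^2}{(1-\beta)^2p^2}\Big\}.
$$
*Then*
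$$
A_K\le\frac1{\sqrt{NK}}\Big(2(1-\beta)\Delta+\frac{(1+\beta)L\sigma^2}{(1-\beta)^2}\Big)+\frac NK\cdot\frac{4L^2(\sigma^2+\zeta^2)}{(1-\beta)^2p^2}.
$$

Both corollaries are proved in Appendix A.2.4. The second gives the rate claimed in Corollary 4.3 of AKR, with no decay assumption on $\zeta$. Table 1 compares the two analyses.

**Table 1.** The original analysis and the present one.

| | AKR | This paper |
|---|---|---|
| Momentum | auxiliary sequence, two imported lemmas | descent inequality used twice |
| Consensus | unrolled double sums | triangle inequality |
| Comparison with self-gradients | two lemmas | not needed |
| Parameters treated | $\alpha=\gamma=1$ | all $\alpha,\gamma$ |
| Leading heterogeneity term | $\mathcal O(\eta\zeta^2)$ | $\mathcal O(\eta^2\zeta^2)$ |
| Condition on $\zeta$ for linear speedup | $\zeta^2=\mathcal O(1/\sqrt K)$ | $\zeta<\infty$ |

## 5. Conclusion

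The convergence of NGC follows from Jensen's inequality, the triangle inequality for sequences, and a two-sided use of smoothness. This argument proves the corrected AKR theorem with smaller constants and recovers linear speedup at any fixed level of heterogeneity. It also yields the exact step size at which bounds of this form cease to exist.

## A. Appendix

### A.1. Proof of Lemma 4.1

We condition on the past and drop the index $k$. Since $W$ is symmetric, exchanging $i$ and $j$ gives, for every $\alpha$,
$$
\bar g=\frac1N\sum_{i,j}w_{ij}\,g^{ij}.
$$

(a) The vector $u-\nabla\mathcal F(\bar x)$ is the average of $\nabla f_j(x^i)-\nabla f_j(\bar x)$ with weights $w_{ij}/N$. By Jensen's inequality, its squared norm is at most
$$
\frac{L^2}N\sum_{i,j}w_{ij}|x^i-\bar x|^2=L^2|PX|^2 .
$$

(b) We have $\bar g-u=\frac1N\sum_jn_j$, where $n_j=\sum_iw_{ij}\big(g^{ij}-\nabla f_j(x^i)\big)$. Each $n_j$ is centered and depends only on $\xi^j$, so the $n_j$ are independent. Jensen's inequality gives $\mathbb E|n_j|^2\le\sigma^2$. Hence $\bar g$ has variance at most $\sigma^2/N$.

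(c) Let $H$ have rows $\nabla\mathcal F(x^i)$, so that $|PH|\le L|PX|$. Row $i$ of $R=G-W_{1-\alpha}H$ is the convex combination
$$
\sum_jw_{ij}\Big[(1-\alpha)\big(g^{ji}-\nabla\mathcal F(x^j)\big)+\alpha\big(g^{ij}-\nabla\mathcal F(x^i)\big)\Big].
$$
Each of these differences has variance at most $\sigma^2$ and mean of norm at most $\zeta$. Thus $\mathbb E|R|^2\le\sigma^2+\zeta^2$. By (3), $|PG|\le cL|PX|+|R|$, and (c) follows. ∎

### A.2. Convergence Analysis

Fix $K$. We switch off the gradients from iteration $K$ onward: set $G_k=0$ for $k\ge K$, and continue (1) forever. This does not change $A_K$. For a random sequence $Y=(Y_k)_{k\ge0}$ of vectors or matrices, define the Hilbert norm
$$
\|Y\|^2=\frac1K\sum_{k\ge0}\mathbb E|Y_k|^2 .
$$
By Assumptions 1–2 and induction, each iterate has a finite second moment. After time $K$, both $V_k$ and $PX_k$ decay geometrically. Hence $\|V\|$ and $\|PX\|$ are finite, and $\bar x_k$ converges on every sample path.

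#### A.2.1. Bound for Consensus Error

Since $V_{-1}=0$ and $PX_0=0$, the shifted sequences $(PV_{k-1})_{k\ge0}$ and $(PX_{k+1})_{k\ge0}$ have norms $\|PV\|$ and $\|PX\|$. Apply $P$ to (1), and use the triangle inequality and (3):
$$
\|PV\|\le\beta\|PV\|+\eta\|PG\|,\qquad \|PX\|\le(1-p)\|PX\|+\|PV\| .
$$
Together with Lemma 4.1(c), this gives
$$
(1-\beta)p\,\|PX\|\le\eta\|PG\|\le c\eta L\|PX\|+\eta\sqrt{\sigma^2+\zeta^2}.
$$
By the second condition in (4),
$$
\|PX\|\le\frac{\eta\sqrt{\sigma^2+\zeta^2}}{(1-\beta)p-c\eta L}. \tag{8}
$$

#### A.2.2. Proof of Theorem 4.2

Put $\bar x_{-1}=x_0$ and $\phi_k=\mathcal F(\bar x_k)$. The descent inequality at $\bar x_k$, applied forward and backward, gives
$$
\begin{aligned}
\phi_{k+1}&\le\phi_k+\langle\nabla\mathcal F(\bar x_k),\bar v_k\rangle+\tfrac L2|\bar v_k|^2,\\
\phi_{k-1}&\le\phi_k-\langle\nabla\mathcal F(\bar x_k),\bar v_{k-1}\rangle+\tfrac L2|\bar v_{k-1}|^2 .
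\end{aligned}
$$
Add $\beta$ times the second line to the first. Since $\bar v_k-\beta\bar v_{k-1}=-\eta\bar g_k$,
$$
\eta\langle\nabla\mathcal F(\bar x_k),\bar g_k\rangle\le(\phi_k-\beta\phi_{k-1})-(\phi_{k+1}-\beta\phi_k)+\tfrac L2\big(|\bar v_k|^2+\beta|\bar v_{k-1}|^2\big).
$$
Sum over all $k\ge0$. The function values telescope to $(1-\beta)(\phi_0-\lim_k\phi_k)\le(1-\beta)\Delta$.

Let $a_k=\nabla\mathcal F(\bar x_k)$ for $k<K$ and $a_k=0$ for $k\ge K$, so that $\|a\|^2=A_K$. Taking expectations and multiplying by $2/(\eta K)$ yields
$$
2\langle a,u\rangle\le\frac{2(1-\beta)\Delta}{\eta K}+\frac{(1+\beta)L}{\eta}\|\bar v\|^2 .
$$
The triangle inequality in (2) gives $(1-\beta)\|\bar v\|\le\eta\|\bar g\|$. By Lemma 4.1(b), the last term above is therefore at most $\theta(\|u\|^2+\sigma^2/N)$, where
$$
\theta=\frac{(1+\beta)\eta L}{(1-\beta)^2}\le1 .
$$
Using Lemma 4.1(a), we conclude that
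$$
A_K=2\langle a,u\rangle-\|u\|^2+\|a-u\|^2\le\frac{2(1-\beta)\Delta}{\eta K}+\theta\,\frac{\sigma^2}N+L^2\|PX\|^2 .
$$
Substituting (8) proves (5). ∎

#### A.2.3. Discussion on the Step Size

We prove Proposition 4.3, which is not used in the proof of Theorem 4.2. In the example, the agents spread apart and pass on both sides of a small bump in the objective. Their average converges to a point on its slope.

**The problem.** Let $\lambda=\sqrt\rho$ and
$$
W=\lambda I+\frac{1-\lambda}N\mathbf 1\mathbf 1^\top,\qquad q=(N-1,-1,\dots,-1)^\top,
$$
so that $Wq=\lambda q$. Set
$$
\ell=\frac{(1-\beta)p}{c\eta},\qquad \kappa=(1-\varepsilon^2)\ell,\qquad c'=1-\alpha+\alpha\lambda,\qquad \delta=\frac{2c\ell\varepsilon}{c'} .
$$
The hypothesis on $\eta$ says that $(1-\varepsilon^2/2)\ell\le L$.

Fix once and for all a smooth function $b$ supported in $(-1,1)^2$, with $-I\preceq\nabla^2b\preceq I$ and $b_0:=\partial_2b(0,0)>0$. For $\mu\in(0,\ell/4]$, to be chosen below, define
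$$
\mathcal F(s,t)=\kappa\Big[\big(|s|-\tfrac{2N}{\varepsilon}\big)_+^2-\frac{s^2}2\Big]+\frac\mu2t^2+\frac\ell2\,b(\varepsilon s,t),\qquad f_i(s,t)=\mathcal F(s,t)-\delta q_is .
$$
Use exact gradients, and start at $x_0=(0,2)$.

The $f_i$ average to $\mathcal F$, which is continuously differentiable and bounded below. Off the two lines $|s|=2N/\varepsilon$, the Hessian of $f_i$ lies between $\pm\operatorname{diag}(\kappa+\ell\varepsilon^2/2,\ \mu+\ell/2)$. Both entries are at most $(1-\varepsilon^2/2)\ell\le L$. Thus Assumptions 1–3 hold with $\sigma=0$ and $\zeta=N\delta$.

**The trajectory.** As long as every agent stays in the strip $|s|\le2N/\varepsilon$ and outside the support of the bump, substitution in (1) gives $x^i_k=(q_ie_k,t_k)$, where
$$
y_k=\beta y_{k-1}+\eta(c\kappa e_k+c'\delta),\qquad e_{k+1}=(1-p)e_k+y_k,\qquad e_0=y_{-1}=0, \tag{9}
$$
$$
t_{k+1}=(1+\beta-\eta\mu)t_k-\beta t_{k-1},\qquad t_0=t_{-1}=2. \tag{10}
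$$
We check that the solution of (9)–(10) meets both conditions at all times.

The map $(e_k,y_{k-1})\mapsto(e_{k+1},y_k)$ is affine with nonnegative coefficients. Since $(1-\beta)p=\eta c\ell$, its unique fixed point is $(e_*,pe_*)$, where
$$
e_*=\frac{c'\delta}{c(\ell-\kappa)}=\frac2\varepsilon .
$$
The orbit of $(0,0)$ is increasing and bounded by this fixed point, so it converges to it. In particular, the agents stay in the strip. There is also a time $T$, independent of $\mu$, such that $e_k\ge1/\varepsilon$ for $k\ge T$. Since $|q_i|\ge1$, all agents avoid the bump from time $T$ on.

When $\mu=0$, (10) gives $t_k\equiv2$. By continuity we may choose $\mu>0$ so small that $t_k\ge1$ for $k\le T$, and also $\eta\mu<2(1+\beta)$. The first property keeps the agents off the bump up to time $T$. By induction, (9)–(10) therefore describe the entire run. The second property places both roots of $z^2-(1+\beta-\eta\mu)z+\beta$ in the open unit disc, so $t_k\to0$.

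**The limit.** We have $\bar x_k=(0,t_k)\to(0,0)$ and $\partial_t\mathcal F(0,0)=\ell b_0/2$. Since $c\le1$ and $c'\ge\lambda$, we also have $\zeta\le2N\ell\varepsilon/\lambda$. Hence
$$
\lim_{k\to\infty}|\nabla\mathcal F(\bar x_k)|\ge\frac{\ell b_0}2\ge\frac{b_0\lambda}{4N}\,\frac\zeta\varepsilon .
$$
This proves Proposition 4.3. ∎

#### A.2.4. Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, condition (6) gives $4\eta L\le(1-\beta)^2$, and the second hypothesis gives $(1-\beta)p-c\eta L\ge0.27(1-\beta)p$. Thus (4) holds. Since $0.27^{-2}<14$, the right side of (5) is at most
$$
\frac{2(1-\beta)\Delta}{\eta K}+\frac{(20+4\beta)\eta L}{(1-\beta)^2}\Big(\frac{\sigma^2}N+\zeta^2\Big)+\frac{14\eta^2L^2(\sigma^2+\zeta^2)}{(1-\beta)^2(1-\sqrt\rho)^2}.
$$
This is the right side of (7) with $C_1=\frac\eta{2(1-\beta)}$, and decreasing $C_1>0$ only weakens the bound. Finally, the version of (6) with $(1-\sqrt\rho)^2$ implies both (6) and $\eta L\le(1-\beta)(1-\sqrt\rho)/\sqrt6$, where $1/\sqrt6<0.73$.

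For Corollary 4.5, the lower bound on $K$ gives the first condition in (4), together with $c\eta L\le(1-\beta)p/2$. Substituting $\eta=\sqrt{N/K}$ in (5) gives the stated bound. ∎
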